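# Optimal tail exponents for high-accuracy feature hashing using penalized MLE and a control variate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature hashing estimates an inner product to within $\epsilon\|\mathbf a\|\|\mathbf b\|$, with failure probability $\Delta$, from $O(\epsilon^{-2}\Delta^{-1})$ buckets. Verma, Pratap and Thakur (2022) used maximum likelihood and control variates to lower the leading constant for dense inputs. We ask how far the dependence on $\Delta$ itself can be improved when each feature is written to at most $s$ buckets. We allow every linear sketch with this sparsity, every estimator, and knowledge of the norms. The input dimension is unrestricted. For each fixed $s$, as $\Delta\to0$ with $\epsilon\le\Delta^{12}$, the least possible sketch dimension is

$$\epsilon^{-2}\,\Delta^{-2/(3s-1)+o(1)}.$$

The median of $s$ hash tables gives the exponent $1/\lceil s/2\rceil$, so three buckets per feature achieve the exponent for which the median needs seven. Our estimator locates harmful collisions by a penalized likelihood, optimized by exhaustive search, and removes them with a control variate. Our lower bound holds for all $s$ and $\Delta$ and all $\epsilon\le1/20$. In particular, a linear sketch of dimension $O(\epsilon^{-2}\log(1/\Delta))$ needs $s=\Omega(\log(1/\Delta))$, whichever estimator is used.

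**Keywords** Feature hashing · Sparse sketches · Failure probability · Penalized likelihood · Control variate · Lower bounds

## 1 Introduction

A linear sketch replaces a vector $\mathbf a\in\mathbb R^D$ by a shorter vector $\mathbf{Sa}\in\mathbb R^N$. The number of rows of $\mathbf S$ determines the storage. The number of nonzeros in a column determines the work needed to process one feature, or one update in a data stream.

Feature hashing (Weinberger et al., 2009) minimizes this work. It adds each feature, with a random sign, to one random bucket. Its estimate $\langle\mathbf{Sa},\mathbf{Sb}\rangle$ of $\lambda=\langle\mathbf a,\mathbf b\rangle$ has small variance, but a single collision between large features can spoil it. We study how reliable a sketch can be for a given amount of work per feature.

**Definition 1** An *$s$-sparse scheme* consists of a random matrix $\mathbf S\in\mathbb R^{N\times D}$ with at most $s$ nonzero entries per column, and an estimator $\hat\lambda$. The distribution of $\mathbf S$ is arbitrary. The estimator is any measurable function of $\mathbf{Sa}$, $\mathbf{Sb}$, $\|\mathbf a\|$, $\|\mathbf b\|$ and the random seed that generates $\mathbf S$. The scheme is *$(\epsilon,\Delta)$-accurate* if, for all $\mathbf a,\mathbf b\in\mathbb R^D$,

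$$\Pr\big[\,|\hat\lambda-\lambda|>\epsilon\|\mathbf a\|\|\mathbf b\|\,\big]\le\Delta. \tag{1}$$

We write $N_s(\epsilon,\Delta)$ for the least $N$ such that an $(\epsilon,\Delta)$-accurate $s$-sparse scheme exists for every $D$.

There are two established ways to improve reliability.

**Reliability using a better estimator:** Verma et al. (2022) keep the feature hashing sketch and exploit the known norms. Under a Gaussian approximation for dense inputs, their control variate (CV) estimator and maximum likelihood estimator (MLE) reduce the variance. For unit vectors, the MLE has asymptotic variance $(1-\lambda^2)^2/(N(1+\lambda^2))$. Their Corollaries 7 and 9 turn these variances into guarantees of the form (1). The dimension they require is still proportional to $1/(\epsilon^2\Delta)$.

**Reliability using the median:** One may instead keep $s$ independent hash tables of width $w$ and report the median estimate (Charikar et al., 2004). By Chebyshev's inequality and a union bound, this fails with probability at most

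$$2^s\big(2/(\epsilon^2w)\big)^{\lceil s/2\rceil}. \tag{2}$$

For fixed $s$ the dimension is $O(\epsilon^{-2}\Delta^{-1/\lceil s/2\rceil})$. For $s=\Theta(\log(1/\Delta))$ it is $O(\epsilon^{-2}\log(1/\Delta))$, as for a dense random projection.

Neither approach tells us what can be achieved when the sketch and the estimator are designed together.

### 1.1 Our contribution

- **The exact exponent.** For every fixed $s\ge1$, as $\Delta\to0$ and uniformly over $\epsilon\le\Delta^{12}$,
$$N_s(\epsilon,\Delta)=\epsilon^{-2}\Delta^{-2/(3s-1)+o(1)}. \tag{3}$$
This is Corollary 12. The estimator that attains it is not claimed to run in polynomial time.

- **A lower bound for every sparsity.** For $\epsilon\le1/20$ and $s\le c\log(1/\Delta)$, where $c>0$ is an absolute constant,
$$c\,s\,\epsilon^{-2}\Delta^{-1/(2s)}\le N_s(\epsilon,\Delta)\le 9s\,\epsilon^{-2}\Delta^{-2/s}. \tag{4}$$
Thus the $\Theta(\log(1/\Delta))$ counters that the median changes per update are necessary at dimension $O(\epsilon^{-2}\log(1/\Delta))$, however small $\epsilon$ is (Corollary 5).

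- **Signs do not suffice.** For fixed $s$, small $\Delta$ and $\epsilon\le1/20$, matrices with entries in $\{0,\pm1\}$ need dimension $\Omega(\epsilon^{-2}\Delta^{-1/s})$ (Theorem 4). They cannot attain (3) when $s\ge2$.

The lower bounds hold even for estimating one named coordinate. Equation (3) also holds for estimating a squared norm, that is, the second frequency moment (Remark 1).

**Table 1** Exponent of $1/\Delta$ in the sketch dimension, for $\epsilon\le\Delta^{12}$

| Buckets per feature | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Median | 1 | 1 | 1/2 | 1/2 | 1/3 |
| Optimal | 1 | 2/5 | 1/4 | 2/11 | 1/7 |

**Where the exponent comes from:** Put $T=\epsilon\sqrt N$. A unit vector can have $\epsilon^{-2}$ features of size $\epsilon$, and these occupy about a $T^{-2}$ fraction of the buckets. The location of each nonzero entry therefore carries about $2\log T$ nats of information about the identity of such a feature. Its value stands a factor $T$ above the background noise and carries another $\log T$. One of the $s$ values is spent on the unknown size of the feature, which leaves $(3s-1)\log T$.

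We show that this quantity bounds $\log(1/\Delta)$. The main difficulty is attaining the bound for every input. The estimator must identify features at nearly the largest possible rate, while making large errors very rarely.

### 1.2 Related work

Li et al. (2006) introduced the MLE with marginal norms for random projections, and Verma et al. (2022) carried it over to feature hashing. Kang et al. (2026) relate MLE and CV estimators through exponential families. These works concern variance.

The median of hash tables is the standard route to high confidence (Charikar et al., 2004; Thorup & Zhang, 2012). Minton and Price (2014) and Larsen et al. (2021) refine its analysis. For fixed $s$ and arbitrary inputs, we know of no earlier guarantee with a better exponent than (2).

For the particular estimator $\langle\mathbf{Sa},\mathbf{Sb}\rangle$, the cost of sparsity is well understood (Nelson & Nguyen, 2013; Kane & Nelson, 2014; Freksen et al., 2018; Jagadeesan, 2019; Høgsgaard et al., 2023). The lower bounds in that literature do not cover other estimators. Jayram and Woodruff (2013) and Swartworth et al. (2026) bound the space needed for high confidence, but not the sparsity.

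The closest lower bound is due to Larsen et al. (2015). They bound the update time of non-adaptive streaming algorithms, which have finite words and need not be linear. For randomized algorithms with polynomially small failure probability, their bounds are at most of order $\sqrt{\log D}$. For real linear sketches of dimension $O(\epsilon^{-2}\log(1/\Delta))$, we obtain the tight order $\log(1/\Delta)$.

Our proofs draw on several earlier ideas.

- Gaussian channel arguments give lower bounds for sparse recovery (Wang et al., 2010; Price & Woodruff, 2011). The first of these also treats sparse random matrices.
- Bakshi et al. (2016) identify features through the weights of a sparse matrix.
- Price (2011) analyses a sketch through the small tree components of its hypergraph.
- Summing square roots of likelihood ratios is a classical way to analyse penalized likelihood (Barron & Cover, 1991).
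- Ganguly et al. (2004) remove large features before estimating an inner product.

**Organization of the paper:** Section 2 gives notation and the results we quote. Section 3 proves the lower bound and then constructs and analyses the estimator. Section 4 lists open questions. Three auxiliary lemmas are proved in the Appendix.

## 2 Background

Table 2 lists our notation. Logarithms are natural and hash functions are fully random. The letters $c,C$ denote positive constants that may change from line to line. We use standard properties of entropy and mutual information (Cover & Thomas, 2006).

**Table 2** Notations

| Symbol | Meaning |
|---|---|
| $D$, $N$ | input dimension and sketch dimension |
| $s$ | maximum number of nonzeros in a column |
| $\epsilon$, $\Delta$ | accuracy and failure probability |
| $\mathbf S_i$, $\mathbf e_i$ | column $i$ of $\mathbf S$, and the $i$-th unit vector |
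| $\mathrm H$, $\mathrm h$, $\mathrm I$ | entropy, differential entropy, mutual information |

**Lemma 1** (Weinberger et al., 2009) *If $\boldsymbol\Phi$ is a feature hashing matrix with $U$ rows, then $\langle\boldsymbol\Phi\mathbf a,\boldsymbol\Phi\mathbf b\rangle$ has mean $\langle\mathbf a,\mathbf b\rangle$ and variance at most $2\|\mathbf a\|^2\|\mathbf b\|^2/U$.*

**Lemma 2** (Bretagnolle & Huber, 1979) *The two error probabilities of any test between distributions $P$ and $Q$ sum to at least $\frac12\exp(-\mathrm{KL}(P\|Q))$.*

**Lemma 3** (Negative association; Dubhashi & Ranjan, 1998) *Throw distinct balls independently into bins. For each bin $k$, let $\phi_k$ be a nonnegative function of the set of balls in that bin, nondecreasing under inclusion. Then $\mathbb E\prod_k\phi_k\le\prod_k\mathbb E\phi_k$.*

## 3 Analysis

We begin with the lower bound. The constants in Theorem 4 and Corollary 5 are absolute.

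**Theorem 4** *Let $\epsilon\le1/20$ and $D\ge C(N+\epsilon^{-2})^2/\Delta^2$, and put $L=3+\epsilon^2N/s$. Every $(\epsilon,\Delta)$-accurate $s$-sparse scheme satisfies*

$$\Delta\ge(C\log L)^{-s}\,L^{-(3s-1)/2-200\epsilon^2}. \tag{5}$$

*If all entries of $\mathbf S$ lie in $\{0,\pm1\}$, then $\Delta\ge(CL)^{-s}$. Both bounds hold even if $\mathbf a$ is always a coordinate vector and is revealed to the estimator.*

**Proof** Put $\gamma=7\epsilon$ and $k=\lfloor1/(4\gamma^2)\rfloor$. Draw the following independently of each other and of the seed:

- uniform indices $i_0,\dots,i_k\in[D]$;
- symmetric variables $g_1,\dots,g_k$, with $|g_j|$ uniform on $[\gamma,2\gamma]$;
- a standard Gaussian vector $\mathbf z\in\mathbb R^D$.

Let $g_0=\pm(1-\sum_{j\ge1}g_j^2)^{1/2}$, with an independent uniform sign, and set

$$\mathbf p=\sum_{j=0}^kg_j\mathbf e_{i_j},\qquad \mathbf b=\mathbf p+\mathbf z/\sqrt D .$$

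Let $\mathbf O$ have orthonormal rows that span the row space of $\mathbf S$, and put $\mathbf v_i=\sqrt D\,\mathbf{Oe}_i$. Given the seed, observing $\mathbf{Sb}$ is equivalent to observing

$$\mathbf Y=\sqrt D\,\mathbf{Ob}=\sum_{j=0}^kg_j\mathbf v_{i_j}+\mathbf G,$$

where $\mathbf G$ is standard Gaussian in at most $N$ dimensions. For uniform $i$, the matrix $\mathbb E\,\mathbf v_i\mathbf v_i^T$ is the identity. Also $\mathbf v_i=\mathbf{BS}_i$ for a matrix $\mathbf B$ determined by the seed.

*Step 1: an accurate scheme gives a test.* Let $P$ be the law of $(\text{seed},i_0,i,\mathbf Y)$ with $i=i_1$. Let $Q$ be its law when $i$ is a fresh uniform index. Then $\mathrm{KL}(P\|Q)=\mathrm I(i_1;\mathbf Y\mid i_0,\text{seed})$.

To run the estimator on $\mathbf a=\mathbf e_i$ and $\mathbf b$, the test must simulate $\|\mathbf b\|$. Let $\boldsymbol\Pi$ project onto the kernel of $\mathbf S$, so that

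$$\|\mathbf b\|^2=\|\mathbf Y\|^2/D+\|\boldsymbol\Pi\mathbf b\|^2 .$$

Given the seed, indices and amplitudes, $\|\boldsymbol\Pi\mathbf b\|$ is independent of $\mathbf Y$. Its law depends on $\mathbf p$ only through $\|\boldsymbol\Pi\mathbf p\|$. When the indices $i_j$ are distinct, this number lies in $[1-\|\mathbf{Op}\|^2,1]$.

The test samples $\|\boldsymbol\Pi\mathbf b\|$ as if $\|\boldsymbol\Pi\mathbf p\|=1$. Comparing two shifted Gaussians bounds the total variation error by $\sqrt D\,\|\mathbf{Op}\|^2$, whose mean is at most $N/\sqrt D$.

Except with probability $C\epsilon^{-4}/D$, the indices $i_j$ and the fresh index are distinct, $\|\mathbf b\|\le2$, and $|z_i|\le\epsilon\sqrt D$. An estimate that meets the accuracy requirement then has $|\hat\lambda|\ge4\epsilon$ under $P$ and $|\hat\lambda|\le3\epsilon$ under $Q$. By the assumption on $D$, each error of the test has probability at most $2\Delta$. Lemma 2 gives

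$$\Delta\ge\tfrac18\exp\big(-\mathrm I(i_1;\mathbf Y\mid i_0,\text{seed})\big). \tag{6}$$

From now on the seed is fixed, and all information quantities are conditional on $i_0$. Write $\mathbf i=(i_1,\dots,i_k)$ and $\mathbf g=(g_0,\dots,g_k)$. Independence, symmetry and the chain rule give

$$k\,\mathrm I(i_1;\mathbf Y)\le \mathrm I(\mathbf i;\mathbf Y)=\mathrm h(\mathbf Y)-\mathrm h(\mathbf G)-\mathrm I(\mathbf g;\mathbf Y\mid\mathbf i). \tag{7}$$

*Step 2: information in the locations.* Put $\rho_i=1+\gamma^2\|\mathbf v_i\|^2/s$ and $m=\lceil\log L\rceil$. Define the level of $i$ by $\ell(i)=\min\{\lfloor\log\rho_i\rfloor,m\}$. For uniform $i$, let $p_\ell$ be the probability of level $\ell$, and let $\bar\ell\le m$ be the mean level. Note that $\mathbb E\rho_i\le49L$.

Let $\Omega_\ell\subseteq[N]$ be the union of the supports of those columns $\mathbf S_{i_j}$, $j\ge1$, that have level $\ell$. The sets $\Omega=(\Omega_0,\dots,\Omega_m)$ have total size at most $sk$. Hence

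$$\mathrm H(\Omega)\le\log\binom{N(m+1)+sk}{sk}\le sk\log(CL\log L). \tag{8}$$

*Step 3: information in the values.* Let $\boldsymbol\Sigma_\ell$ be the second moment matrix, given $\Omega$, of $\sum_{j\ge1:\,\ell(i_j)=\ell}g_j\mathbf v_{i_j}$. Its rank is at most $|\Omega_\ell|$, and

$$\mathbb E|\Omega_\ell|\le skp_\ell,\qquad \mathbb E\operatorname{Tr}\boldsymbol\Sigma_\ell\le4skp_\ell\,\mathbb E[\rho_i-1\mid\ell(i)=\ell].$$

The function $(n,t)\mapsto n\log(1+t/n)$ is jointly concave and increasing in both arguments. Therefore

$$\mathbb E\log\det(\mathbf I+\boldsymbol\Sigma_\ell)\le skp_\ell\log\big(4\,\mathbb E[\rho_i\mid\ell(i)=\ell]\big).$$

The conditional mean is at most $e^{\ell+1}$ for $\ell<m$, and at most $49e^m/p_m$ for $\ell=m$. So these bounds sum to at most $sk(\bar\ell+C)$.

The random signs make the contributions of the different levels, and that of $i_0$, uncorrelated. We apply the Gaussian maximum entropy bound and the subadditivity of $\log\det(\mathbf I+\cdot)$ on positive semidefinite matrices. This gives

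$$\mathrm h(\mathbf Y\mid\Omega)-\mathrm h(\mathbf G)\le\tfrac12sk(\bar\ell+C)+\tfrac12\log(1+N). \tag{9}$$

*Step 4: information spent on the amplitudes.* Fix $j\ge1$. Let $\mathbf u$ be the component of $\mathbf v_{i_j}$ orthogonal to the other $k$ vectors $\mathbf v_{i_{j'}}$. If $\mathbf u\ne\mathbf 0$, then $\langle\mathbf Y,\mathbf u\rangle/\|\mathbf u\|^2$ equals $g_j$ plus Gaussian noise of variance $\|\mathbf u\|^{-2}$. Since $\mathrm h(g_j)=\log(2\gamma)$ and information is nonnegative,

$$\mathrm I(g_j;\mathbf Y\mid\mathbf i)\ge\tfrac12\mathbb E\log(1+\gamma^2\|\mathbf u\|^2)-C .$$

We have $\rho_{i_j}\le(1+\gamma^2\|\mathbf u\|^2)(1+\gamma^2\|\mathbf v_{i_j}-\mathbf u\|^2)$. The vector $\mathbf v_{i_j}-\mathbf u$ is the projection of $\mathbf v_{i_j}$ onto an independent subspace of dimension at most $k$. Its mean squared length is therefore at most $k\le\gamma^{-2}$. As $g_1,\dots,g_k$ are independent, we obtain

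$$\mathrm I(\mathbf g;\mathbf Y\mid\mathbf i)\ge k(\bar\ell/2-C). \tag{10}$$

Now combine (7)–(10), using $\mathrm h(\mathbf Y)\le\mathrm H(\Omega)+\mathrm h(\mathbf Y\mid\Omega)$ and $N\le CskL$:

$$\mathrm I(i_1;\mathbf Y)\le s\log(CL\log L)+\frac{s-1}2\,\bar\ell+\frac{\log L}{2k}.$$

Since $\bar\ell\le1+\log L$ and $1/(2k)\le200\epsilon^2$, Equation (6) gives (5).

For entries in $\{0,\pm1\}$, take $|g_j|=\gamma$ for $j\ge1$ instead. Step 1 is unchanged. Now $\mathbf Y$ depends on $\mathbf i$ only through $\sum_{j\ge1}\operatorname{sign}(g_j)\mathbf S_{i_j}$, an integer vector of $\ell_1$ norm at most $sk$. There are at most $\binom{2N+sk}{sk}\le(CL)^{sk}$ such vectors. So $\mathrm I(i_1;\mathbf Y)\le s\log(CL)$, and (6) applies again. □

**Corollary 5** *Let $\epsilon\le1/20$. Equation (4) holds for $s\le c\log(1/\Delta)$. Moreover, for every $K\ge2$,*

$$N_s(\epsilon,\Delta)\le K\epsilon^{-2}\log(1/\Delta)\quad\text{implies}\quad s\ge c\,\frac{\log(1/\Delta)}{\log K}.$$

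**Proof** Equation (5) implies $\Delta\ge(CL^2)^{-s}$, that is,

$$3+\epsilon^2N/s\ge C^{-1/2}\Delta^{-1/(2s)}.$$

The right side is at least 6 when $s\le c\log(1/\Delta)$, which gives the lower bound in (4). The upper bound follows from (2) with $w=\lceil8\epsilon^{-2}\Delta^{-2/s}\rceil$.

For the last claim put $u=\log(1/\Delta)/s$. The displayed inequality gives $u\le C+2\log(3+Ku)$, and so $u\le C\log K$. □

### 3.1 Locating large collisions using penalized MLE

Fix $s\ge2$ and $0<\eta\le1/4$. From now on, constants may depend on $s$ and $\eta$. Let $T$ be an integer that is sufficiently large in terms of $s$ and $\eta$. Let $w\ge T^{50s}$ be an integer, and put

$$d=T^{3(s-1)-2\eta},\qquad U=\lfloor dw\rfloor,\qquad\theta=T^{1+\eta}\sqrt w .$$

**The sketch.** We use $\mathbf S=\mathbf W\boldsymbol\Phi$. The matrix $\boldsymbol\Phi$ is feature hashing into $U$ *cells*, which are never stored. The independent matrix $\mathbf W$ maps cells to $s$ tables of $w$ buckets each, and its columns are independent.

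Cell $j$ chooses an independent uniform bucket $h_t(j)$ in each table $t$. Independently of these choices, its weights $(g_{1j},\dots,g_{sj})$ in those buckets are uniform on

$$\big\{\mathbf g\in\mathbb R^s:\ \|\mathbf g\|=1,\ |g_t|\ge1/(2\sqrt s)\text{ for all }t\big\}.$$

Thus $\mathbf S$ is $s$-sparse and $N=sw$. The signs of the weights are uniform, independent, and independent of the magnitudes. Any $s-1$ or fewer weights of a cell have a joint density bounded by $C$.

**The likelihood.** Fix $\mathbf x\in\mathbb R^U$ with $\|\mathbf x\|^2\le w$, and suppose that we observe $\mathbf y=\mathbf{Wx}$. Define

$$f(z)=(1+|z|)^{3/2}e^{|z|/T},\qquad \pi(0)=1,\qquad\pi(u)=\sqrt d\,|u|^{3/2}\quad(u\ne0).$$

Let $V=\{0\}\cup\{u\in\mathbb Z:|u|\ge T\}$. With ties broken by a fixed rule, set

$$\hat{\mathbf x}=\operatorname*{argmin}_{\mathbf v\in V^U}\ \prod_j\pi(v_j)\prod_kf\big((\mathbf y-\mathbf{Wv})_k\big). \tag{11}$$

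Only finitely many candidates do as well as $\mathbf v=\mathbf 0$, so the minimum exists. This is a penalized MLE for bucket noise with density proportional to $f^{-2}$. We do not assume that the noise has this density.

For the analysis, let $H=\{j:|x_j|\ge T\}$. Let $x_j^*$ be a nearest integer to $x_j$ for $j\in H$, and zero otherwise. Put $\mathbf r=\mathbf x-\mathbf x^*$ and $\mathbf z=\mathbf{Wr}$. Then

$$\mathbf x^*\in V^U,\qquad\|\mathbf r\|^2\le w,\qquad\|\mathbf r\|_\infty\le T,\qquad |r_j|\le\tfrac12\ \text{ for }j\in H.$$

Finally, let $J=H\cup\operatorname{supp}\hat{\mathbf x}$. The next two lemmas are proved in the Appendix.

**Lemma 6** *Let $F(z)=(1+|z|)^2e^{2|z|/T}$. For a fixed set $K$ of cells, put $\mathbf z^K=\sum_{j\notin K}r_j\mathbf W_j$. For every fixed set $B$ of buckets,*

$$\mathbb E\prod_{k\in B}F(z^K_k)\le C^{|B|}.$$

**Lemma 7** *Let $\kappa_0=T^{3\eta/(2s)}$. With probability at least $1-1/w$, we have $|J|\le\kappa_0w/T^2$.*

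Call two cells adjacent if they share a bucket, and call the connected components of $J$ *clusters*. Write $B(K)$ for the set of buckets used by the cells in $K$. A connected set $K$ of $m$ cells has *excess*

$$\chi=sm-|B(K)|-(m-1)\ge0.$$

The excess is zero exactly when the incidence graph of these cells and their buckets is a tree.

A pair $(j,u)$ with $u\in V$ is *admissible* if $j\in H$ or $u\ne0$. A *configuration* $(K,\mathbf v)$ assigns an admissible value $v_j$ to each cell $j\in K$. For a configuration, let $\boldsymbol\delta$ equal $\mathbf x^*-\mathbf v$ on $K$ and zero elsewhere. Put $\hat{\mathbf z}=\mathbf z+\mathbf W\boldsymbol\delta$ and

$$R(K,\mathbf v)=\prod_{j\in K}\frac{\pi(x^*_j)}{\pi(v_j)}\prod_{k\in B(K)}\frac{f(z_k)}{f(\hat z_k)}.$$

If $K$ is a cluster, replacing $\hat{\mathbf x}$ by $\mathbf x^*$ on $K$ multiplies the objective in (11) by $R(K,\hat{\mathbf x})$. Hence

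$$R(K,\hat{\mathbf x})\ge1\quad\text{for every cluster }K. \tag{12}$$

We can therefore bound probabilities of clusters by summing the expectation of $R$ over configurations. Define the mass of an admissible pair by

$$\omega(j,u)=\frac{\pi(x_j^*)}{\pi(u)}(1+|r_j|)^{3s/2}.$$

**Lemma 8** *Fix an admissible pair $(i,u)$. Sum over the configurations with $|K|=m$, $i\in K$ and $v_i=u$. Then*

$$\begin{aligned}&\sum_{(K,\mathbf v)}\mathbb E\Big[R(K,\mathbf v)\,e^{\|\mathbf W\boldsymbol\delta\|_1/(2T)}\,\mathbf 1\{K\text{ is connected with excess }\chi\}\Big]\\&\qquad\le\omega(i,u)\,(C\log T)^{sm}\,T^{-\eta(m-1)}\Big(\frac{mT^2}{w}\Big)^{\chi}\,T^{-\frac12(\chi-sm/2)_+}.\end{aligned} \tag{13}$$

**Proof** Call an admissible pair $(j,v)$ *far* if $|x_j-v|\ge T/2$, and *near* otherwise.

*Step 1: total masses.* The definitions and the bound $\|\mathbf x\|^2\le w$ give

$$\sum_{v\in V\setminus\{0\}}\frac1{\pi(v)}\le\frac C{\sqrt{dT}},\qquad\sum_{j\in H}\pi(x_j^*)\le Cw\sqrt{\frac dT}, \tag{14}$$

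$$\sum_{j\notin H}(1+|x_j|)^{3s/2}\le Cw\big(d+T^{3s/2-2}\big)\le Cwd. \tag{15}$$

So all admissible pairs together have mass at most $Cw\sqrt{d/T}$.

A near pair has $v\ne0$ and $|x_j|\ge T/2$. The near pairs with $j\in H$ have mass at most $Cw/T$. The others involve at most $4w/T^2$ cells, each of which contributes at most $CT^{3s/2}/\sqrt{dT}$. Thus

$$\sum_{\rm far}\omega\le CwT^{3s/2-2-\eta},\qquad\sum_{\rm near}\omega\le CwT^{-1+\eta}. \tag{16}$$

*Step 2: one bucket.* Fix a configuration, and note that

$$\hat z_k=z_k^K+\sum_{j\in K}W_{kj}(x_j-v_j).$$

Let $q(z)=(1+|z|)^{-1}e^{-|z|/(2T)}$. Then $q\le1$ and $\int q\le C\log T$. The function $f_+(z)=f(z)e^{|z|/(2T)}$ satisfies $f_+(z+z')\le f_+(z)f_+(z')$. Also $(1+|z|)(1+|z'|)\ge1+|z-z'|$. Using these facts and $|r_j|\le T$, we get

$$\frac{f(z_k)}{f(\hat z_k)}\,e^{|\hat z_k-z_k|/(2T)}\le\frac{F(z_k^K)\,q(\hat z_k)}{(1+|\hat z_k-z_k^K|)^{1/2}}\prod_{j\in K:\,W_{kj}\ne0}C(1+|r_j|)^{3/2}. \tag{17}$$

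The denominator on the right is at least 1. It is at least $c\sqrt T$ if the bucket contains just one cell of $K$ and that cell is far.

*Step 3: averaging over the weights.* Condition on the buckets chosen by the cells of $K$. Suppose that $K$ is connected with excess $\chi$, and put $n=m-1+\chi$. Order the cells, starting from the root $i$, so that every later cell is adjacent to an earlier one.

Say that a bucket is *owned* by its first cell. Each cell $j\ne i$ has $o_j\ge1$ buckets that it does not own, and $\sum_{j\ne i}o_j=n$. At most $\min\{n,sm/2\}$ buckets contain two or more cells of $K$.

Condition also on $\mathbf z^K$. Keep the factors $q(\hat z_k)$ only for buckets owned by far cells other than the root. Integrate over the weights of these cells in the chosen order. When we reach cell $j$, its weights occur only in the factors that it owns, because the factors owned by earlier cells are gone. There are $s-o_j\le s-1$ such factors. The density bound and $|x_j-v_j|\ge T/2$ show that their product has mean at most $C(C\log T/T)^{s-o_j}$, whatever the other weights are.

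Each of these buckets that is not shared supplies a further factor $C/\sqrt T$ in (17). Finally we average over $\mathbf z^K$ by Lemma 6. Given the buckets of $K$, the mean of $R\,e^{\|\mathbf W\boldsymbol\delta\|_1/(2T)}$ is therefore at most

$$(C\log T)^{sm}\,T^{\frac12\min\{n,\,sm/2\}}\prod_{j\in K}\omega(j,v_j)\prod_{j\ne i\ {\rm far}}T^{-\frac32(s-o_j)}. \tag{18}$$

*Step 4: counting.* Replace sets $K$ by tuples that start with $i$, and divide by $(m-1)!$. The *pattern* of a tuple records which positions share a bucket in each table.

A pattern with $sm-n$ buckets has probability at most $w^{-n}$. There are at most $2^{sm}m^n$ such patterns. Indeed, it suffices to mark the $n$ incidences that are not first in their bucket, and to name the first position for each. For each connected pattern, fix an order as in Step 3.

Fix also which positions are far, in at most $2^m$ ways. Since $\chi\le n$,

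$$\min\{n,sm/2\}\le\sum_{j\ne i}o_j-(\chi-sm/2)_+.$$

We accordingly charge a factor $T^{o_j/2}$ in (18) to each non-root position. Sum over the cell and the value in that position, using (16). A far position contributes at most

$$Cw\,T^{3s/2-2-\eta}\,T^{-\frac32(s-o_j)}\,T^{o_j/2}=Cw\,T^{2(o_j-1)-\eta}.$$

A near position contributes at most $CwT^{-1+\eta+o_j/2}$. This is no larger, because $o_j\ge1$ and $\eta\le1/4$. The product over the non-root positions is thus at most $(Cw)^{m-1}T^{2\chi-\eta(m-1)}$.

Multiplying by $2^{sm+m}m^nw^{-n}/(m-1)!$ and using $m^{m-1}/(m-1)!\le e^m$ gives (13). □

We can now show that the penalized MLE gives a good estimate of every large collision.

**Theorem 9** *With probability at least $1-3T^{-3s}$, every pair of distinct adjacent cells $i,j$ with $\max\{|x_ix_j|,|\hat x_i\hat x_j|\}>\theta$ satisfies*

$$|x_ix_j-\hat x_i\hat x_j|\le\theta/2 .$$

**Proof** Put $\Gamma=\sqrt\theta$, and call a cell $i$ *large* if $\max\{|x_i|,|\hat x_i|\}\ge\Gamma$. Large cells belong to $J$. For $i\in J$, let $M_i$ be the maximum of $|x_j^*-\hat x_j|$ over the cluster of $i$.

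*Step 1: clusters with a cycle.* Suppose that $\chi\ge1$ and $m\le\kappa_0w/T^2$. Since $\kappa_0\le\sqrt T$, the last two factors of (13) have product at most

$$\frac{mT^2}w\,\kappa_0^{sm/2}=\frac{mT^2}w\,T^{3\eta m/4}.$$

Summing (13) over these $m$ and over $1\le\chi\le sm$ therefore gives at most $\omega(i,u)T^3/w$.

The calculation in (14)–(15), with the relevant sum restricted to magnitudes at least $\Gamma$, bounds the total mass of the pairs with $\max\{|x_i|,|u|\}\ge\Gamma$ by $Cw\sqrt{d/\Gamma}$. By (12) and Lemma 7, the probability that some large cell lies in a cluster of positive excess is at most

$$\frac1w+CT^3\sqrt{d/\Gamma}\le\frac1w+CT^{3s/2+3/2}w^{-1/8}\le2T^{-3s}. \tag{19}$$

*Step 2: tree clusters.* Let $A=2\sqrt s$. If a connected set $K$ has $m$ cells and excess zero, then

$$\|\boldsymbol\delta\|_\infty\le A^m\|\mathbf W\boldsymbol\delta\|_1. \tag{20}$$

To see this, root the incidence tree at any cell. Since $s\ge2$, each cell $j$ has a child bucket $k$. Then $|\delta_j|\le A\big(|(\mathbf W\boldsymbol\delta)_k|+\sum_{j'}|\delta_{j'}|\big)$, where $j'$ runs over the children of $k$. Iterating from the root uses each bucket at most once and proves (20).

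Fix an even integer $p\ge(6s+3)/\eta$ and a number $\Lambda>0$. Suppose that $i$ lies in a tree cluster of size $m$, with $\hat x_i=u$ and $M_i\ge\Lambda$. By (12) and (20), this cluster satisfies

$$R\,e^{\|\mathbf W\boldsymbol\delta\|_1/(2T)}\ge e^{M_i/(2TA^m)}\ge cA^{-m(p+3)}\Big(\frac\Lambda T\Big)^p\Big(1+\frac{|x_i^*-u|}T\Big)^3. \tag{21}$$

We also have $\omega(i,u)\le CT^{3s/2}\sqrt d\,(1+|x_i^*-u|)^{3/2}$. Consequently

$$\sum_u\omega(i,u)\big(1+|x_i^*-u|/T\big)^{-3}\le CT^{3s+3/2}.$$

Apply Markov's inequality to (21), using (13) with $\chi=0$, and sum over $u$ and $m$. For large $T$, the geometric series in $m$ is at most $C(\log T)^s$. Hence

$$\Pr[\,i\text{ lies in a tree cluster and }M_i\ge\Lambda\,]\le T^{3s+2}(T/\Lambda)^p. \tag{22}$$

Take $\Lambda_i=\theta/(20\max\{|x_i|,\Gamma\})$. We have $\sum_i(|x_i|/\sqrt w)^p\le1$, $U\le w^2$ and $\Gamma/\sqrt w\le w^{-1/5}$. So the sum of (22) over all cells, with $\Lambda=\Lambda_i$, is at most

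$$2T^{3s+2}(20T^{-\eta})^p\le T^{-3s}.$$

Together with (19), this shows that with probability at least $1-3T^{-3s}$, every large cell has $M_i\le\Lambda_i$.

*Step 3: products.* Assume this event, and let $i,j$ be as in the statement. If $|x_ix_j|>\theta$, both cells lie in $H$, because $\|\mathbf x\|_\infty\le\sqrt w$. Otherwise both lie in $\operatorname{supp}\hat{\mathbf x}$. So they belong to the same cluster, and at least one of them is large.

Put $X=\max\{|x_i|,|x_j|,\Gamma\}$. If $X>\Gamma$, the cell attaining $X$ is large. If $X=\Gamma$, consider whichever of the two cells is large. In both cases $M_i=M_j\le\theta/(20X)$.

Also $\|\mathbf r\|_\infty\le T\le\theta/(20X)$, since $X\le\sqrt w$. Thus $|x_i-\hat x_i|$ and $|x_j-\hat x_j|$ are at most $\theta/(10X)$. As $X^2\ge\theta$, the two products differ by at most $\theta/5+\theta/100$. □

### 3.2 Removing large collisions using a control variate

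The columns of $\mathbf W$ are unit vectors, so

$$\|\mathbf y\|^2-\|\mathbf x\|^2=\sum_{i\ne j}x_ix_j\langle\mathbf W_i,\mathbf W_j\rangle .$$

Let $\psi(u)=\operatorname{sign}(u)(|u|-\theta)_+$. The variable $\sum_{i\ne j}\psi(x_ix_j)\langle\mathbf W_i,\mathbf W_j\rangle$ has mean zero and captures the large collisions, which makes it a natural control variate. It is not observed, so we substitute $\hat{\mathbf x}$ for $\mathbf x$. Our estimate of $\|\mathbf x\|^2$ is

$$\hat Q=\|\mathbf y\|^2-\sum_{i\ne j}\psi(\hat x_i\hat x_j)\langle\mathbf W_i,\mathbf W_j\rangle. \tag{23}$$

Put $c_{ij}=(x_ix_j-\psi(x_ix_j))/\theta$, so that $|c_{ij}|=\min\{1,|x_ix_j|/\theta\}$. The following lemma is proved in the Appendix.

**Lemma 10** *For every even $p$, the variables*

$$Z_1=\sum_{i\ne j}c_{ij}\langle\mathbf W_i,\mathbf W_j\rangle,\qquad Z_2=\sum_{t=1}^s\sum_{i\ne j}c_{ij}^2\,\mathbf 1\{h_t(i)=h_t(j)\}$$

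*have $p$-th moments bounded by a constant that depends only on $p$ and $s$.*

**Theorem 11** *Fix $s\ge2$ and $0<\eta\le1/4$. There is a constant $C=C(s,\eta)$ such that, for all sufficiently small $\Delta$ and all $\epsilon\le\Delta^{12}$,*

$$N_s(\epsilon,\Delta)\le C\,\epsilon^{-2}\Delta^{-(2+4\eta)/(3s-1-2\eta)}.$$

**Proof** From (23),

$$\hat Q-\|\mathbf x\|^2=\theta Z_1+\sum_{i\ne j}\big(\psi(x_ix_j)-\psi(\hat x_i\hat x_j)\big)\langle\mathbf W_i,\mathbf W_j\rangle .$$

On the event of Theorem 9, every nonzero term of the last sum has $|x_ix_j|\ge\theta/2$. Since $\psi$ is 1-Lipschitz, the term has magnitude at most $\theta/2\le2\theta c_{ij}^2$. The error of $\hat Q$ is then at most $\theta(|Z_1|+2Z_2)$.

By Lemma 10 with $p$ large, both $|Z_1|$ and $Z_2$ are at most $T^\eta$, except with probability $T^{-3s}$. Therefore

$$\Pr\big[\,|\hat Q-\|\mathbf x\|^2|>3T^{1+2\eta}\sqrt w\,\big]\le4T^{-3s}. \tag{24}$$

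Now let $\mathbf u\in\mathbb R^D$ have norm at most 1. Lemma 1 and Chebyshev's inequality give

$$\Pr\big[\,\big|\|\boldsymbol\Phi\mathbf u\|^2-\|\mathbf u\|^2\big|>T/\sqrt w\,\big]\le\frac{2w}{UT^2}\le4T^{-(3s-1-2\eta)}. \tag{25}$$

Outside this event, $\mathbf x=\sqrt{w/2}\,\boldsymbol\Phi\mathbf u$ satisfies $\|\mathbf x\|^2\le w$. It is independent of $\mathbf W$, and $\mathbf y=\sqrt{w/2}\,\mathbf{Su}$ is available from the sketch. By (24) and (25), $2\hat Q/w$ estimates $\|\mathbf u\|^2$ to within $7T^{1+2\eta}/\sqrt w$, except with probability $8T^{-(3s-1-2\eta)}$.

Using the known norms, we may assume that $\mathbf a$ and $\mathbf b$ are unit vectors. Apply the estimate to $\mathbf u_\pm=(\mathbf a\pm\mathbf b)/2$, and use $\lambda=\|\mathbf u_+\|^2-\|\mathbf u_-\|^2$. The scheme is $(\epsilon,\Delta)$-accurate with

$$T=\big\lceil(16/\Delta)^{1/(3s-1-2\eta)}\big\rceil,\qquad w=\big\lceil196\,T^{2+4\eta}\epsilon^{-2}\big\rceil .$$

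It remains to check that $w\ge T^{50s}$. Since $50s/(3s-3/2)<23$, for small $\Delta$ we have $T^{50s}\le\Delta^{-24}\le\epsilon^{-2}\le w$. The dimension $N=sw$ satisfies the stated bound. □

**Corollary 12** *For every fixed $s\ge1$, as $\Delta\to0$ and uniformly over $0<\epsilon\le\Delta^{12}$,*

$$N_s(\epsilon,\Delta)=\epsilon^{-2}\Delta^{-2/(3s-1)+o(1)}.$$

**Proof** Equation (5) forces $L\to\infty$ and $L^{(3s-1)/2+o(1)}\ge1/\Delta$, which is the lower bound. For $s\ge2$, the upper bound is Theorem 11 with $\eta$ arbitrarily small. For $s=1$, it follows from Lemma 1 and Chebyshev's inequality. □

**Remark 1** The same formula holds for estimating $\|\mathbf a\|^2$ to relative error $\epsilon$ without side information.

For the lower bound, apply a norm estimator to the vectors $\mathbf u_\pm$ above. This gives an $(\epsilon,2\Delta)$-accurate scheme, to which Theorem 4 applies.

For the upper bound, Chebyshev's inequality for $\boldsymbol\Phi$ and then for $\mathbf W$ shows that $\|\mathbf{Sa}\|^2$ is within a factor 2 of $\|\mathbf a\|^2$, except with probability $C/w$. Let $\sigma$ be the least power of two that is at least $2\|\mathbf{Sa}\|$. Then $\sigma$ is one of at most three powers of two in $[\|\mathbf a\|,6\|\mathbf a\|]$. Apply the estimator to $\mathbf u=\mathbf a/\sigma$ and take a union bound over these values. Only the constants change.

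**Assumptions and overhead of our estimator:** The inputs are arbitrary. Sketching changes $s$ counters per nonzero feature, and sketches can be added and subtracted as usual. The matrix $\mathbf W$ is shared by all data points and has $sU$ nonzero entries. We count real counters and do not charge for the seed. The minimization (11) is a finite search, for which we do not prove a polynomial running time. The upper bound in (4) uses only the median and is efficient.

## 4 Conclusion

For a fixed number $s$ of buckets per feature and $\epsilon\le\Delta^{12}$, the optimal exponent of $1/\Delta$ in the sketch dimension is $2/(3s-1)$. For every $s\ge2$ this improves on the median, and it is out of reach for sign matrices. At the dimension of a dense random projection, on the other hand, the logarithmic update cost of the median can be reduced by at most a constant factor.

Three questions remain open. Can the optimal exponent be attained with polynomial decoding time? What is the exponent when $\epsilon$ is fixed and $\Delta\to0$? Is the exponent $1/s$ attainable with sign matrices?

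## Appendix—missing proofs

**Proof of Lemma 6:** Condition on the magnitudes of all weights. The tables are then independent. Given also the bucket choices, the signs in different buckets are independent.

The function $F$ is convex. By Jensen's inequality, the mean of $F(z_k^K)$ over the signs is nondecreasing in the set of cells placed in bucket $k$. By Lemma 3 it therefore suffices to treat one bucket.

Since $|r_j|\le T$ and the weights have magnitude at most 1,

$$\mathbb E\cosh(3z_k^K/T)\le\prod_j\Big(1+\frac{Cr_j^2}{wT^2}\Big)\le1+\frac C{T^2}.$$

Considering $|z|\le T$ and $|z|>T$ separately shows that $F(z)\le C+CT^2(\cosh(3z/T)-1)$. Hence $\mathbb EF(z_k^K)\le C$. □

**Proof of Lemma 7:** For $i\ne j$ we have $\mathbb E\langle\mathbf W_i,\mathbf W_j\rangle^2=1/(sw)$. So $\|\mathbf z\|^2$ has mean $\|\mathbf r\|^2\le w$ and variance at most $2\|\mathbf r\|^4/(sw)\le w$. Thus $\|\mathbf z\|^2\le2w$ except with probability $1/w$. Assume this bound.

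Put $k_0=w/T^2$, so that $|H|\le k_0$. Write $|J|=\kappa k_0$ and suppose that $\kappa>\kappa_0$. Comparing $\hat{\mathbf x}$ with $\mathbf x^*$ in (11), and using $f\ge1$, gives

$$\sum_j\log\pi(\hat x_j)\le\sum_{j\in H}\log\pi(x_j^*)+\sum_{k\in B(J)}\log f(z_k).$$

The left side is at least $(\kappa-1)k_0(\frac{3s}2-\eta)\log T$. The first sum on the right is at most $k_0(\frac{3s}2\log T+C)$, because $\sum_jx_j^2/T^2\le k_0$.

The last sum has at most $s\kappa k_0$ terms. By concavity and the Cauchy–Schwarz inequality, it is at most

$$\tfrac32s\kappa k_0\log\big(1+T/\sqrt\kappa\big)+k_0\sqrt{2s\kappa}.$$

Divide by $\kappa k_0\log T$ and use $\kappa>T^{3\eta/(2s)}$. As $T\to\infty$, we obtain

$$\tfrac{3s}2-\eta\le\tfrac{3s}2-\tfrac98\eta+o(1),$$

uniformly in $\kappa$. This is false for large $T$. □

**Proof of Lemma 10:** By the triangle inequality it suffices to treat one table. Put $u_i=|x_i|/\sqrt w$. Then $\sum_iu_i^2\le1$, and $|c_{ij}|\le\min\{1,\sqrt w\,u_iu_j\}$ because $\theta\ge\sqrt w$.

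Expand the $p$-th power and represent each term by a loopless multigraph on its distinct cells, with one edge for each factor $c_{ij}$, as in Kane and Nelson (2014). For $Z_1$, averaging over the signs removes every graph with a vertex of odd degree. For $Z_2$, every edge is doubled. In both cases all degrees are at least 2. The number of graph types depends only on $p$.

Consider a component with $v$ vertices. Its cells all fall into one bucket with probability $w^{-(v-1)}$, independently of the other components.

Take a spanning tree of the component and add one further edge at each leaf. When $v=2$, one edge serves both leaves. The resulting subgraph has minimum degree at least 2 and at most $2(v-1)$ edges. Bound $|c_{ij}|$ by $\sqrt w\,u_iu_j$ on these edges, and bound all other factors by 1. The sum over the labels of the component is then at most

$$w^{-(v-1)}\,w^{v-1}\Big(\sum_iu_i^2\Big)^v\le1 .$$

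So each graph type contributes at most 1. □
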